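# On the job rotation problem for reducible matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $n\times n$ matrix $A$ over $\mathbb{R}\cup\{-\infty\}$, the job rotation problem (JRP) asks, for each $k\le n$, for a principal submatrix of order $k$ with the greatest optimal assignment value. Butkovič and Lewis proved that JRP is polynomially solvable for $A$ whenever it is so for the diagonal blocks of the Frobenius normal form of $A$. We give a short proof, based on one inequality for a matrix with two blocks. It shows that, once optimal assignments and their values are known for the blocks, $O(n^2)$ further operations suffice.

Keywords: job rotation problem, assignment problem, principal submatrix, Frobenius normal form.

AMS-classification: 15A15, 90C27

## 1 Introduction

In the *assignment problem*, $n$ workers are to be matched with $n$ jobs so that the total benefit is as large as possible. In the *job rotation problem* every worker already holds a job, and $k$ workers are to be chosen who will redistribute their jobs among themselves.

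Let $\overline{\mathbb{R}}=\mathbb{R}\cup\{-\infty\}$ and $A=(a_{ij})\in\overline{\mathbb{R}}^{n\times n}$. A *$k$-rotation* of $A$ is a permutation $\pi$ of a $k$-element set $K\subseteq\{1,\dots,n\}$. Its *weight* is

$$w(\pi)=\sum_{i\in K}a_{i,\pi(i)}.$$

The only $0$-rotation is the empty one, of weight $0$. A $k$-rotation is *optimal* if no $k$-rotation is heavier. Principal submatrices keep the indices they have in $A$, so their rotations are also rotations of $A$. For rotations $\beta,\gamma$ of disjoint sets, $\beta\cup\gamma$ is the rotation of the union that extends both. Its weight is $w(\beta)+w(\gamma)$.

We write JRP$(A,k)$ for the task of finding an optimal $k$-rotation and its weight, and JRP$(A)$ for this task for all $k=0,\dots,n$. This is the output of the algorithm of Butkovič and Lewis [3]. The set $K$ specifies a best principal submatrix, and if only $K$ is given then $\pi$ is obtained by solving one assignment problem. When the optimal weight is $-\infty$, every $k$-rotation is optimal, and we take the identity on any $k$ indices.

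Additions and comparisons count as single operations. Every weight we compute is a sum of at most $n$ entries of $A$, so for rational data our reduction also has polynomial bit complexity.

The aim of this paper is a simpler proof of the main theorem of [3]: JRP$(A)$ is polynomially solvable provided that JRP is polynomially solvable for the diagonal blocks of the Frobenius normal form of $A$. Section 2 describes earlier work. Section 3 contains the argument, for block triangular matrices whose blocks have been solved. The theorem and its quantitative form follow in Section 4.

## 2 Known results

A square matrix is *block triangular* if it has the form

$$\begin{pmatrix}A_1&*&\cdots&*\\ &A_2&\cdots&*\\ &&\ddots&\vdots\\ -\infty&&&A_p\end{pmatrix},\tag{1}$$

where $A_1,\dots,A_p$ are non-empty square matrices, all entries below these blocks are $-\infty$, and the starred blocks are arbitrary.

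Let $D(A)$ be the digraph on $\{1,\dots,n\}$ with an arc $(i,j)$ for each finite $a_{ij}$. The strongly connected components of a digraph can be listed in linear time so that no arc leads to an earlier component [6]. Hence, in $O(n^2)$ time, the indices of $A$ can be renumbered so that $A$ has the form (1), with one diagonal block for each component of $D(A)$. This is the *Frobenius normal form* of $A$. Its computation, also used in [3], is the only result quoted in our proofs.

The theorem in question is Theorem 27 of [3]. Its quantitative form, Theorem 24 of [3], gives the bound $O(n^2(n+t))$ for a block diagonal matrix when each JRP$(A_j,k)$ takes $O(t)$ time. The proof there uses the cycles of $D(A)$ to pass to a block diagonal matrix. It then runs a dynamic programme on sets of triples, each consisting of a set of pairs (block, size), a weight and a total size. Correctness rests on Lemma 23 of [3], which has six assertions and uses two separate inductions.

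There is also an algebraic route. The optimal weights are the coefficients of the characteristic maxpolynomial of $A$ (see [2], [3]), and the characteristic polynomial of a block triangular matrix is the product of those of its blocks. Izhakian and Rowen [5, Section 3] record this classical factorisation in the supertropical setting. To deduce the theorem from it, one needs formal polynomials, because the polynomial function does not determine all the coefficients. One must then multiply out the factors and recover the rotations.

We claim no novelty for the ingredients of the proof below. Adding one block at a time is the strategy of [3], and is Bellman's recurrence for allocating a resource [1]. Du [4] uses an unweighted recurrence of the same kind for exact matching. The observation that a permutation of finite weight preserves the blocks comes from the textbook evaluation of a block triangular determinant.

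The simplification lies in applying that observation directly to rotations, and to two blocks only. Every intermediate result is then itself a solution of JRP for a smaller matrix. We therefore need no block diagonal reduction, no counterpart of Lemma 23, and no polynomials.

## 3 JRP for block triangular matrices

**Theorem 1.** If $A\in\overline{\mathbb{R}}^{n\times n}$ has the form (1) and solutions of JRP$(A_1),\dots,$ JRP$(A_p)$ are given, then JRP$(A)$ can be solved in $O(n^2)$ time.

**Proof.** Consider first a matrix with two diagonal blocks,

$$\begin{pmatrix}B&*\\ -\infty&C\end{pmatrix}.$$

For each possible $r$ and $s$, let $\beta_r$ be an optimal $r$-rotation of $B$ and $\gamma_s$ an optimal $s$-rotation of $C$. We claim that *a heaviest of the candidates $\beta_r\cup\gamma_s$ with $r+s=k$ is an optimal $k$-rotation.*

It suffices to compare the candidates with a $k$-rotation $\pi$ of finite weight. Such a $\pi$ sends no index of $C$ to an index of $B$. Being a bijection of a finite set, it therefore permutes the indices of $C$ in its domain, and hence also those of $B$. If there are $s$ of the former and $r$ of the latter, then $r+s=k$ and

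$$w(\pi)\le w(\beta_r)+w(\gamma_s)=w(\beta_r\cup\gamma_s).$$

This proves the claim.

Now apply the claim for $j=2,\dots,p$ in turn, taking for $B$ the principal submatrix of $A$ on the first $j-1$ blocks, and $C=A_j$. Step $j$ solves JRP for the submatrix on the first $j$ blocks, so we end with a solution of JRP$(A)$.

If $A_j$ has order $n_j$, then step $j$ compares at most $n_j+1\le 2n_j$ candidates for each $k$. As $\sum_j n_j=n$, there are at most $2n(n+1)$ candidates in all. Each takes constant time if a union is stored as its weight and two pointers to its parts. By following the pointers, each final rotation is written out in $O(n)$ time. □

**Example 2.** Let

$$A=\left(\begin{array}{cc|cc}1&4&9&9\\ 3&0&9&9\\ \hline -\infty&-\infty&2&1\\ -\infty&-\infty&5&0\end{array}\right).$$

In cycle notation, $\beta_1=(1)$ and $\beta_2=(1\,2)$ have weights $1$ and $7$, while $\gamma_1=(3)$ and $\gamma_2=(3\,4)$ have weights $2$ and $6$. We obtain:

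| $k$ | weights of the candidates | optimal rotation |
|---|---|---|
| 1 | $1,\ 2$ | $(3)$ |
| 2 | $7,\ 1+2,\ 6$ | $(1\,2)$ |
| 3 | $7+2,\ 1+6$ | $(1\,2)(3)$ |
| 4 | $7+6$ | $(1\,2)(3\,4)$ |

**Remark.** The choice among the candidates depends only on their weights. So if only the optimal values for the blocks are given, the same steps yield the optimal values for $A$. If all the rotations must be written out, the order $n^2$ is best possible, as they involve $n(n+1)/2$ entries in total.

## 4 JRP and the Frobenius normal form

**Theorem 3.** Let $A\in\overline{\mathbb{R}}^{n\times n}$, and let $A_1,\dots,A_p$ be the diagonal blocks of its Frobenius normal form, or of any given block triangular form of $A$.

1. If JRP$(A_1),\dots,$ JRP$(A_p)$ can be solved in polynomial time, then so can JRP$(A)$.
2. If every JRP$(A_j,k)$ can be solved in $O(t)$ time, then JRP$(A)$ can be solved in $O(n(n+t))$ time.

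**Proof.** Renumbering the indices does not change the problem, and the Frobenius normal form is found in $O(n^2)$ time. By Theorem 1, JRP$(A)$ therefore takes $O(n^2)$ time in addition to the time spent on the blocks. There are at most $n$ blocks, which gives the first statement. There are $n_1+\dots+n_p=n$ problems JRP$(A_j,k)$ with $k\ge1$, which gives the second. □

The first statement contains Theorem 27 and Corollary 25 of [3]. The second contains Theorem 24 of [3], with a bound smaller by a factor of $n$.

A *generalized permutation matrix* is a square matrix with exactly one finite entry in each row and each column. For these matrices the bound $O(n^3)$ is proved in [3], and the following improvement is announced there, with a reference to Lewis's thesis.

**Corollary 4.** If $A\in\overline{\mathbb{R}}^{n\times n}$ is a generalized permutation matrix, then JRP$(A)$ can be solved in $O(n^2)$ time.

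**Proof.** The digraph of each diagonal block of the Frobenius normal form is a single cycle. This cycle is the only non-empty rotation of the block that has finite weight. Hence Theorem 3 applies with $t=n$. □
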